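# Sampling the Transition Counts of a Finite Markov Chain in Time Almost Linear in Its Size and Polylogarithmic in the Run Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that linear algebra can reproduce the random output of a Markov chain simulation at almost the cost of reading the transition matrix. For every finite chain with $m$ possible transitions, we sample all transition counts of a $t$-step run, within total variation distance $\delta$, in $m^{1+\varepsilon}\log^{O(1/\varepsilon)}(mt/\delta)$ operations, for any $\varepsilon\in(0,1]$. Real arithmetic and standard random variates have unit cost. The counts determine the final state and every time average. No reversibility or mixing assumption is needed. The result extends to finite Markov jump processes, with polylogarithmic dependence on the largest rate, and to infinite chains stopped on leaving a finite set with finitely many outgoing transitions.

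## 1 INTRODUCTION

The subject of this paper is the cost of simulating a long run of a Markov chain $X=(X_i:i\ge0)$ with transition matrix $P$. For many purposes, a run is used only through its transition counts
$$N_t(x,y)=\#\{0\le i<t: X_i=x,\ X_{i+1}=y\}.$$
Given $X_0$, these determine $X_t$, the empirical distribution, and the time average of every reward. They are also sufficient statistics for $P$. Generating them step by step takes $t$ steps. In metastable or stiff models, the relevant $t$ can exceed the size of the model by many orders of magnitude.

The COSIMLA algorithm of (Zheng, Infanger, and Glynn 2022) uses a linear system to replace the part of each regenerative cycle that precedes its exit from a finite "center" by its expectation. This suits the estimation of a stationary mean. However, it discards the randomness needed to study the distribution of a finite-horizon cost, an escape time, or an estimator. We ask whether linear algebra can take over the simulation itself, at essentially the cost of computing the mean.

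We prove that it can. If the state space is finite and $P$ has $m$ positive entries, then $N_t$ can be sampled within total variation distance $\delta$ in
$$m\,L^{O(1)}\exp\!\big(O(\sqrt{\log m\,\log L})\big) \tag{1}$$
unit-cost operations, where $L=3+\log(mt/\delta)$. The constants are absolute. The bound is at most $m^{1+\varepsilon}L^{O(1/\varepsilon)}$ for every $\varepsilon\in(0,1]$, and it is $m^{1+o(1)}$ whenever $L=m^{o(1)}$. The exponent of $m$ is optimal, since the output can have $m$ nonzero entries.

The proof has three parts. First, when no state is revisited often, the pooled counts of many paths can be generated in a few large installments whose sizes are predicted by linear systems. Second, every finite absorbing chain has a small set of regeneration states whose removal makes returns local. Third, recursive use of these states rewrites the chain as a slightly larger one in which no state is revisited often.

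The closest earlier method is kinetic path sampling (Athènes and Bulatov 2014; Sharpe and Wales 2020), which follows the absorbing-chain approach of (Novotny 1995). It samples counts exactly by Gaussian elimination, at a worst-case cost cubic in the number of states. We use it on the regeneration states. Pooled counts can also be propagated one time step at a time (Zhang, Xue, and Zheng 2026). Shortcutting methods for random spanning trees (Kelner and Mądry 2009; Schild 2018) and subnetwork sweeping (arXiv:2612.07833) sample where a walk leaves a set, but not the counts accumulated inside it. Fast Eulerian tour sampling (arXiv:2612.48814) addresses the complementary problem of ordering given transitions. To our knowledge, no general sampler for $N_t$ with polylogarithmic dependence on $t$ was known to be subquadratic in the number of states.

Our first part builds on the stack representation of (Diaconis and Fulton 1991), the least action principle of (Fey, Levine, and Peres 2010), and the idea of (Friedrich and Levine 2013) of starting from predicted visit counts. The overlapping sets in the second part are in the spirit of (Awerbuch and Peleg 1990) and (Schild 2018).

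Section 2 treats chains with few returns, and Section 3 constructs the regeneration states. Section 4 combines them for general absorbing chains. Section 5 covers fixed horizons, jump processes, and infinite state spaces.

## 2 TRANSITION COUNTS FOR CHAINS WITH FEW RETURNS

An *absorbing chain* consists of a finite set $A$ and, for each state, a finite list of outgoing transitions whose probabilities sum to one. A transition either leads to a state of $A$ or is an *exit*, which ends the path. A state may have several exits, which are counted separately. Every path is assumed to end almost surely.

Let $m$ be the number of transitions, and let $B$ be the substochastic transition matrix on $A$. For $C\subseteq A$, let $B_C$ be its restriction to $C$ and put $G_C=(I-B_C)^{-1}$. Then $G_C(x,y)$ is the expected number of visits to $y$ before leaving $C$, and $G_C(x,y)/G_C(y,y)$ is the probability of at least one visit.

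We charge unit cost for real arithmetic, including square roots and rounding. We do the same for uniform, normal, binomial, negative binomial, and gamma variates; see (Devroye 1986). An algorithm samples an object *with error* $\delta\in(0,1/2]$ if its output can be coupled to equal that object with probability at least $1-\delta$. Exceeding a stated running time counts as an error.

We use two published results.

**(S)** Let $W\ge0$ be a matrix with spectral radius below one and with at most $m$ rows and $m$ nonzero entries. Suppose the entries of $(I-W)^{-1}$ are at most a known $\theta$. Given $b$ and $\eta$, one can compute $(I-W)^{-1}b$ within $\eta\|b\|_\infty$ in every coordinate, with probability at least $1-\eta$, in time $m\log^{O(1)}(2m\theta/\eta)$. This is Theorem 2 of (Ahmadinejad et al. 2019), used with the solver of (Cohen et al. 2018). The success probability is amplified by checking residuals.

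**(F)** If a martingale $M$ starts at zero and has increments bounded in absolute value by $g$, then
$$\mathbb P\big(|M_i|\ge b\text{ and }\langle M\rangle_i\le v\text{ for some }i\big)\le 2\exp\big(-b^2/(2v+2gb)\big),$$
where $\langle M\rangle$ is the sum of the conditional variances (Freedman 1975).

We also need a standard moment bound. Let $Y=\sum_i w(X_i)$ be a non-negative reward summed along a path, with $\mathbb E_xY\le c$ for all $x$. Ordering the time indices in $Y^p$ and using the Markov property gives $\mathbb E_xY^p\le p!\,c^{p-1}\mathbb E_xY$. Hence
$$\mathbb E e^{Y/2c}\le e^{\mathbb EY/c},\qquad \mathbb Ee^{-Y/4c}\le e^{-3\mathbb EY/16c}.$$
For independent copies $Y_1,\dots,Y_j$ and $\lambda>0$, it follows that
$$\mathbb P\Big(\sum_i Y_i>2j\,\mathbb EY+2c\lambda\Big)\le e^{-\lambda},\qquad \mathbb P\Big(\sum_i Y_i<\tfrac12 j\,\mathbb EY\Big)\le e^{-j\mathbb EY/16c}. \tag{2}$$

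### 2.1 Generating Counts in Installments

Write $G=G_A$, and suppose that $G(y,y)\le g$ for all $y$. All entries of $G$ are then at most $g$. We want the total transition counts of $k$ independent paths from a state $a$. Put $u(y)=G(a,y)$.

Give each state an independent infinite stack of iid outgoing transitions. Run the paths one after another, using the next unused stack entry at each visit. Let $U_j(x)$ be the number of entries at $x$ used by the first $j$ paths.

For $v\in\mathbb Z_+^A$, let $I_y(v)$ be the number of entries leading to $y$ among the first $v(x)$ entries of the stacks $x\in A$. Then $U_j=j\mathbf 1_a+I(U_j)$. Define the *excess* $\rho_v=k\mathbf 1_a+I(v)-v$. Two deterministic facts hold.

(a) If $v\le U_k$ and $\rho_v(x)>0$, then $v(x)<U_k(x)$. Indeed, $v(x)<k\mathbf 1_a(x)+I_x(v)\le U_k(x)$.

(b) If each $x$ satisfies either $v(x)\ge U_j(x)$ or $v(x)\ge j\mathbf 1_a(x)+I_x(v)$, then $v\ge U_j$. Otherwise, consider the first time that the $j$ paths need entry $v(x)+1$ of some stack $x$. Then $v(x)<U_j(x)$. Counting the arrivals at $x$ so far gives $v(x)+1\le j\mathbf 1_a(x)+I_x(v)$, a contradiction.

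The algorithm maintains the vector $v$ of numbers of revealed entries, initially zero. It predicts $U_k$ by the row vector
$$M_v=v+\rho_vG.$$
Fix $\lambda\ge1$, put $\Delta=2600\,g\lambda$, and use (S) to compute $\tilde u$ within $1/k$ of $u$. Rounds are indexed by $j=k,\lceil k/2\rceil,\dots,1$. Each round consists of three steps.

1. Call $y$ *heavy* if $j\tilde u(y)\ge\Delta+1$, and *light* otherwise. Compute $\tilde M$ within $1$ of $M_v$.
2. For each heavy $y$, raise $v(y)$ to $\lfloor\tilde M(y)-j\tilde u(y)/8\rfloor$ if this is larger. The newly revealed counts form one multinomial draw.
3. While some light $x$ has $\rho_v(x)>0$, reveal one more entry at $x$.

We show that, with high probability, round $j$ begins with
$$U_{k-j}\le v\le U_k. \tag{3}$$
This holds for $j=k$. Put $j'=\lceil j/2\rceil$, and fix $y$ with $ju(y)\ge\Delta$. Every heavy state satisfies this inequality.

Let $f=G(\cdot,y)$, with $f=0$ after an exit. Since $Bf=f-\mathbf 1_y$,
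$$M_v(y)=ku(y)+\sum_{\text{revealed entries }x\to x'}\big(f(x')-Bf(x)\big).$$
Imagine continuing from $v$ by repeatedly revealing one entry at the first state with positive excess. Given the algorithm's past, the unrevealed entries are independent and have their original laws. Thus $M_v(y)$ evolves as a martingale with increments bounded by $g$. An entry at $x$ contributes conditional variance $w(x)=\operatorname{Var}_xf(X_1)$.

On the event (3), facts (a) and (b) show that this continuation stops at $U_k$, where $M_{U_k}=U_k$. Its total conditional variance is then at most
$$\sum_x(U_k-U_{k-j})(x)\,w(x).$$
This is the reward $w$ summed over $j$ independent paths. For one path from $x$, the mean reward equals the variance of the number of visits to $y$, which is at most $2gG(x,y)\le2g^2$. By (2), the sum is at most $4gju(y)+4g^2\lambda\le5gju(y)$, except with probability $e^{-\lambda}$.

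Now apply (F), and apply (2) to the visits to $y$ made by the last $j'$ paths. Except on an event of probability at most $4e^{-\lambda}$, (3) implies
$$|U_k(y)-M_v(y)|\le ju(y)/16,\qquad U_k(y)-U_{k-j'}(y)\ge ju(y)/4 .$$
The target in step 2 therefore lies between $U_{k-j'}(y)$ and $U_k(y)$. Step 3 preserves $v\le U_k$ by (a). When it ends, (b) gives $v\ge U_{k-j'}$. This is (3) for the next round. In the round $j=1$ no state is heavy, so the algorithm ends with $v=U_k$.

It remains to bound the work. By (2),
$$(U_k-U_{k-j})(y)\le2ju(y)+2g\lambda$$
except with probability $e^{-\lambda}$. Hence step 3 reveals $O(g\lambda)$ entries per light state, each at constant cost using an alias table. The case $j=k$ also bounds all excesses polynomially, so (S) applies in step 1. Take $\lambda$ to be a large constant multiple of $\log(mk/\delta)$. A union bound over states and rounds gives the following result.

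**Lemma 1** *If an absorbing chain satisfies $G(y,y)\le g$ for all $y$, with $g$ known, then the total transition counts of $k$ independent paths from a given state can be sampled with error $\delta$ in time $mg\log^{O(1)}(2mgk/\delta)$.*

### 2.2 Weighted Networks

A *network* is a finite directed graph with non-negative edge weights $W$. Its size $m$ counts both nodes and edges. The weight of a walk is the product of its edge weights, and $\Gamma(\xi,\xi')$ denotes the total weight of the walks from $\xi$ to $\xi'$.

Suppose that all entries of $\Gamma$ are at most $\theta$. If each edge weight is lowered by at most $\eta$, to $\tilde W\ge0$, then
$$0\le\Gamma-\tilde\Gamma=\Gamma(W-\tilde W)\tilde\Gamma\le\eta m\theta^2 \tag{4}$$
entrywise. No walk gains weight. Hence the law of a walk from $\xi$ to $\xi'$, drawn proportionally to weight, changes by at most $\eta m\theta^2/\Gamma(\xi,\xi')$ in total variation.

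Suppose also that $\Gamma(\xi,\xi)\le g\le\theta$ for all $\xi$. Let $a$ be a source and $\partial$ a sink without outgoing edges, with $\Gamma(a,\partial)\ge\beta$ for some $\beta\le1$. We want the total edge counts of $k$ independent walks from $a$ to $\partial$. Assume that we are given $\tilde W$ with
$$\eta=\delta\beta/(20km\theta^2). \tag{5}$$

Add an edge of weight $\eta$ from every other node to $\partial$. Together with (4), this changes the law of one walk by at most $2\eta m\theta^2/\beta$. In the modified network, let $\psi(\xi)\ge\eta$ be the total weight from $\xi$ to $\partial$.

Multiplying the weight of each edge $\xi\to\xi'$ by $\psi(\xi')/\psi(\xi)$ gives an absorbing chain that generates the modified law. This operation preserves the weights of closed walks. The chain's Green function is therefore at most $g$ on the diagonal, and its expected path length is at most $mg$.

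By (S), we can compute $\psi$ with relative error $\eta$. After normalizing rows, we obtain an explicit chain whose one-step laws differ from these by at most $3\eta$. Paths of the two chains, from any common start, can be coupled with failure probability at most $3\eta mg\le1/(2g)$. In particular, each node of the explicit chain has escape probability at least $1/(2g)$, so Lemma 1 applies with $2g$. The approximation errors for $k$ walks total at most $\delta/4$. We have proved the following.

**Lemma 2** *Suppose that $\Gamma\le\theta$ entrywise, $\Gamma\le g$ on the diagonal, and $\Gamma(a,\partial)\ge\beta$. Given these bounds and lower approximations of the weights to accuracy (5), the total edge counts of $k$ independent walks from $a$ to the sink $\partial$, drawn proportionally to weight, can be sampled with error $\delta$ in time $mg\log^{O(1)}(2mk\theta/(\beta\delta))$.*

## 3 REGENERATION STATES THAT LOCALIZE RETURNS

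For a general chain, $G(y,y)$ can be as large as the path length, and Lemma 1 gives no saving. We now remove a few states so that, at every remaining state, a constant fraction of $G(y,y)$ is already present in a small subset.

Let $|A|=n>D\ge2$, and suppose that the expected path length from every state is at most $\theta\ge2$. Fix $\lambda\ge3+\log(m\theta)$ and put $\kappa=24D$. The construction proceeds in passes, starting from $Z=\emptyset$. In each pass, write $A'=A\setminus Z$ and $G=G_{A'}$, and let $\zeta$ be the time at which the path leaves $A'$.

### 3.1 One Pass

For $s\in\{1,2,4,\dots\}$ with $s\le\theta^2$, let $\gamma$ be independent of $X$, with $\mathbb P(\gamma=i)=s^{-1}(1-1/s)^i$ for $i\ge0$. Define
$$G^{(s)}=\sum_{i\ge0}(1-1/s)^iB_{A'}^i,\qquad K_s=G^{(s)}/s,\qquad \mu_s=\frac1n\sum_{x\in A'}K_s(x,\cdot).$$
Thus $K_s(x,z)=\mathbb P_x(X_\gamma=z,\ \gamma<\zeta)$.

For each such $s$, and each $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge1/(16n)$, repeat the following trial $\lceil c\kappa\lambda^2\rceil$ times. Here $c$ is a sufficiently large absolute constant.

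> Include each state of $A'$ in a set $R$ independently with probability $p/\kappa$. Compute $\phi(x)=K_s(x,R)$ within $p/8$, and let $C$ be the set where the computed value is at least $3p/8$. Keep $C$ if $0<|C|\le n/D$.

Note that
$$\{\phi\ge p/2\}\subseteq C\subseteq\{\phi\ge p/4\}. \tag{6}$$
Let $\mathcal C$ consist of the kept sets and all singletons of $A'$. Since $\mathbb E\phi(x)\le p/\kappa$, we have $\mathbb P(\phi(x)\ge p/4)\le4/\kappa$. There are $O(\lambda^2)$ pairs $(s,p)$. By Chernoff's bound, every state lies in $O(\lambda^4)$ members of $\mathcal C$ with high probability.

Next, we estimate the diagonals of $G$ and of each $G_C$ within a factor of two, by the random projection method of (Spielman and Srivastava 2011) and (Cohen et al. 2016). For completeness, put $u=\mathbf 1^{\mathsf T}G$, $q=\mathbf 1-B_{A'}\mathbf 1$, and $f=G(\cdot,y)$. The equations $uB_{A'}=u-\mathbf 1^{\mathsf T}$ and $B_{A'}f=f-\mathbf 1_y$ give
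$$2u(y)G(y,y)=\sum_{x,x'\in A'}u(x)B(x,x')\big(f(x)-f(x')\big)^2+\sum_{x\in A'}\big(1+u(x)q(x)\big)f(x)^2 .$$
The right side is $\|Vf\|_2^2$ for a matrix $V$ that has $O(m)$ nonzero entries and does not depend on $y$. For a standard normal vector $\omega$, coordinate $y$ of $\omega^{\mathsf T}VG$ is centered normal with this variance. Averaging squares over $O(\lambda)$ independent vectors gives all the estimates with $O(\lambda)$ uses of (S). Additive solver errors are harmless because $u(y)\ge1$ and $G(y,y)\ge1$. The same procedure applies to each $G_C$.

Call $y$ *served* if, for some $C\in\mathcal C$ containing $y$, the estimated ratio $G_C(y,y)/G(y,y)$ is at least $1/160$. If every state of $A'$ is served, stop. Otherwise, move one unserved state into $Z$ and begin a new pass.

A true ratio of at least $1/40$ guarantees that $y$ is served. Conversely, a served state has a true ratio of at least $1/640$.

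### 3.2 The Number of Passes

Call $y$ *$s$-sharp* if $K_s(y,\cdot)$ gives mass at least $1/4$ to the set $\{z:K_s(y,z)>\kappa\mu_s(z)\}$. We first show that, with high probability,
$$y\text{ is }s\text{-sharp}\quad\Longrightarrow\quad G_C(y,y)\ge\tfrac12G^{(s)}(y,y)\ \text{ for some }C\in\mathcal C\text{ containing }y. \tag{7}$$

Entries $K_s(y,z)<1/(8n)$ have total mass at most $1/8$. Let $b=O(\lambda)$ be the number of values of $p$. If $y$ is $s$-sharp, then for some $p$ there is a set $R_0$ of at least $1/(16bp)$ states $z$ satisfying
$$p\le K_s(y,z)<2p,\qquad \mu_s(z)<2p/\kappa.$$
A trial with these parameters has $R\cap R_0\ne\emptyset$ with probability at least $1/(32b\kappa)$, and then $\phi(y)\ge p$.

Condition on the first member of $R_0$, in a fixed order, that belongs to $R$. The conditional mean of $\mu_s(R)$ is at most $3p/\kappa$. By (6), $|C|\le4n\mu_s(R)/p$, and this bound has conditional mean at most $n/(2D)$. So $C$ is kept with conditional probability at least $1/2$. With high probability, some repetition therefore keeps a set with $\phi(y)\ge p$.

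For this set, the strong Markov property gives $\phi(x)\ge\phi(y)G^{(s)}(x,y)/G^{(s)}(y,y)$. Thus (6) implies $G^{(s)}(x,y)\le G^{(s)}(y,y)/2$ for $x\in A'\setminus C$. Splitting the path when it leaves $C$ yields
$$G^{(s)}(y,y)\le G_C(y,y)+\tfrac12G^{(s)}(y,y),$$
which proves (7).

Now let $y$ be unserved. Its singleton belongs to $\mathcal C$, so $G(y,y)>40$. If $T^+$ is the first return time to $y$, then
$$1/G^{(s)}(y,y)=1-\mathbb E_y\big[(1-1/s)^{T^+};\,T^+<\zeta\big].$$
The right side is a non-negative concave function of $1/s$, bounded above by $1/G(y,y)+\theta/s$. It follows that $G^{(2s)}(y,y)\le2G^{(s)}(y,y)$, and that $G^{(s)}(y,y)\ge G(y,y)/2$ for $s\ge\theta^2$. Since $G^{(1)}(y,y)=1$, one of our scales $s\ge2$ satisfies
$$G(y,y)/20<G^{(s)}(y,y)\le G(y,y)/10.$$
By (7), $y$ is not $s$-sharp.

We show that removing such a state substantially lowers the potential
$$\Phi=\frac1n\sum_{x\in A'}\mathbb E_x\log(1+\zeta),$$
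which lies in $[0,\log(1+\theta)]$. Let $T\ge0$ be the hitting time of $y$, taken to be infinite if the path leaves $A'$ first. Put $\nu=K_s(y,\cdot)$. Counting the visits to $y$ at or after time $\gamma$ gives
$$\mathbb P_\nu(T<\infty)\,G(y,y)\ge G(y,y)-G^{(s)}(y,y).$$
Hence $\mathbb P_\nu(T<\infty)\ge0.9$.

Let $j$ be the least integer with $\mathbb P_\nu(T\le j)\ge1/2$. Then $\mathbb P_\nu(j\le T<\infty)\ge0.4$, so $\mathbb P_y(\zeta>j)\ge0.4$. Also $\mathbb P_y(\zeta>\gamma)\ge0.9$ and $\mathbb P(\gamma<s/2)\le1/2$, so $\mathbb P_y(\zeta>s/2)\ge0.4$. Therefore
$$\mathbb P_y\big(\zeta\ge\max(j+1,s/2)\big)\ge0.4. \tag{8}$$

Since $y$ is not $s$-sharp, $\nu$ is at most $\kappa\mu_s$ plus a measure of mass $1/4$. Hence $\mathbb P_{\mu_s}(T\le j)\ge1/(4\kappa)$. Moreover, $\mathbb P(\gamma>s\log 8\kappa)\le1/(8\kappa)$. Thus
$$\frac1n\sum_{x\in A'}\mathbb P_x(T\le j+s\log8\kappa)\ge\frac1{8\kappa}. \tag{9}$$

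Removing $y$ replaces $\zeta$ by $\zeta\wedge T$. By (8), (9), and the strong Markov property at $T$, this lowers $\Phi$ by at least
$$\frac1{20\kappa}\log\Big(1+\frac1{1+2\log8\kappa}\Big).$$
There are consequently $O(D\lambda^2)$ passes. The number of random events required above is $e^{O(\lambda)}$. Each can be given failure probability $e^{-c'\lambda}$ for any prescribed constant $c'$. We have proved the following.

**Lemma 3** *Under the assumptions of this section, in time $mD^2\lambda^{O(1)}$ and with probability at least $1-e^{-\lambda}$, one can find a set $Z\subseteq A$ with $|Z|=O(D\lambda^2)$ and a family $\mathcal C$ of subsets of $A'=A\setminus Z$ such that:*

1. *every member of $\mathcal C$ has at most $|A|/D$ states;*
2. *every state belongs to $O(\lambda^4)$ members of $\mathcal C$;*
3. *every $y\in A'$ belongs to some $C\in\mathcal C$ with $G_{A'}(y,y)\le640\,G_C(y,y)$.*

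## 4 TRANSITION COUNTS FOR GENERAL ABSORBING CHAINS

Consider an absorbing chain on $A_0$ with $m\ge2$ transitions and expected path lengths at most $\theta\ge2$. We want the total counts of $k$ paths from a given state. Put
$$L=3+\log(mk\theta/\delta),\qquad D=\big\lceil\exp\sqrt{\log m\,\log L}\,\big\rceil .$$

Apply Lemma 3 to $A_0$, then to each member of its family $\mathcal C$, and so on. At each set, transitions leaving that set are treated as exits. For a set $A$ with $|A|\le D$, stop and put $Z=A$. The result is a tree of sets of depth
$$h\le\sqrt{\log m/\log L}.$$

The tree has at most $m\lambda^{O(h+1)}$ sets. If $\lambda$ is a sufficiently large constant multiple of $L$, all the constructions succeed with probability at least $1-\delta/8$. Let $\ell=L^{O(1)}$ bound the overlap at each set, and let $r=DL^{O(1)}$ bound $|Z|$.

### 4.1 Hops

Fix a set $A$ of the tree, with its $Z$, $A'$, and $\mathcal C$. Cut a path in $A'$ into *hops* as follows. At the current state $x$, choose uniformly one of the $\ell(x)$ members of $\mathcal C$ containing $x$. The hop lasts until the path leaves that member, at which point the next hop begins.

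Start at $y$, with any choice for the first hop. We claim that
$$\mathbb E[\text{number of hops that visit }y]\le J:=640(\ell+1). \tag{10}$$

Let $C^*$ be the set that Lemma 3 provides for $y$. Group the visits to $y$ into successive sojourns, each running from a visit to $y$ until the next departure from $C^*$. The expected number of sojourns is $G_{A'}(y,y)/G_{C^*}(y,y)\le640$.

One hop is in progress when a sojourn begins. Each later hop that starts during the sojourn chooses $C^*$ with probability at least $1/\ell$, and is then the last to do so. Hence at most $\ell+1$ hops meet a sojourn on average. This proves (10).

### 4.2 An Equivalent Network with Few Returns

For each set $A$ of the tree, we construct a network $\mathcal N(A)$ with terminal nodes $x^{\rm in}$ and $x^{\rm out}$ for $x\in A$. Every node lies over a state, as indicated by its name.

First form the *hop network* $\mathcal H(A)$. It contains one copy of $\mathcal N(C)$ for each $C\in\mathcal C$, and nodes $x^{\rm start}$ and $x^{\rm end}$ for $x\in A'$. For $x\in C$, add the following edges:

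- $x^{\rm start}\to x_C^{\rm in}$, of weight $1/\ell(x)$;
- $x_C^{\rm out}\to x^{\rm end}$, of weight $1$;
- a *transition edge* $x_C^{\rm out}\to y^{\rm start}$, of weight $B(x,y)$, for $y\in A'\setminus C$.

The network $\mathcal N(A)$ contains two copies of $\mathcal H(A)$, indexed by $1$ and $2$, and nodes $z^{\rm in},z^{\rm out}$ for $z\in Z$. For $x\in A'$, put $x^{\rm in}=x_1^{\rm start}$, and join both $x_1^{\rm end}$ and $x_2^{\rm end}$ to a new node $x^{\rm out}$ by edges of weight $1$. For $x\in A'$ and $z,z'\in Z$, add:

- a transition edge $x_1^{\rm end}\to z^{\rm in}$, of weight $B(x,z)$;
- a *macro-edge* $z^{\rm in}\to z'^{\,\rm out}$, of weight $G_A(z,z')$;
- a transition edge $z^{\rm out}\to x_2^{\rm start}$, of weight $B(z,x)$.

Transition edges of weight zero are omitted. At a leaf of the tree, only macro-edges are present.

For a path $\sigma$ of zero or more steps, let $B(\sigma)$ be the product of its transition probabilities. Each edge carries a measure on paths whose total mass is the edge's weight. A transition edge carries its one-step path. A macro-edge carries the measure $B(\cdot)$ on all paths in its set from $z$ to $z'$. Every other edge carries the path with no steps. A walk carries the measure obtained by concatenation.

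Let $\mathcal M_{\xi\xi'}$ be the sum of these measures over all walks from $\xi$ to $\xi'$. We claim that, in both networks,
$$\mathcal M_{\xi\xi'}(\sigma)\le B(\sigma). \tag{11}$$
Moreover, equality holds from $x^{\rm in}$ to $y^{\rm out}$ in $\mathcal N(A)$, for paths in $A$ from $x$ to $y$. It also holds from $x^{\rm start}$ to $y^{\rm end}$ in $\mathcal H(A)$, for paths in $A'$ from $x$ to $y$.

The proof is by induction up the tree. In $\mathcal H(A)$, the path $\sigma$ and the sequence of chosen sets determine where the hops end. The factors $1/\ell(x)$ are the probabilities of those choices. Their products sum to at most one, and to exactly one between a start node and an end node. The inductive hypothesis applies within each hop.

In $\mathcal N(A)$, a path between terminals that avoids $Z$ uses only the first copy. Any other path splits uniquely at its first and last visits to $Z$. The initial part uses the first copy, the middle part uses a macro-edge, and the final part uses the second copy. For other pairs of nodes, the splitting points are likewise determined by $\sigma$. This proves the claim.

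By (11), all entries of $\Gamma$ in these networks are at most $\theta$. We next show that the diagonal entries are at most $J^h$.

A closed walk of positive length in $\mathcal N(A)$ stays within one copy of $\mathcal H=\mathcal H(A)$. The quantity $\Gamma_{\mathcal H}(v^{\rm start},x^{\rm start})$ is the expected number of hops that start at $x$ when the path starts at $v$. By (10), the diagonal entry at a start node is at most $J$. End nodes lie on no cycle of $\mathcal H$.

Now let $\xi$ lie over $y$ in the copy of $\mathcal N(C)$, and write $\Gamma_C$ for the walk weights within that copy. Split a closed walk at its first departure from the copy and its last entrance into it. This gives
$$\Gamma_{\mathcal H}(\xi,\xi)=\Gamma_C(\xi,\xi)+\sum_{x,w\in C}\ \sum_{v\in A'\setminus C}\Gamma_C(\xi,w^{\rm out})\,B(w,v)\,\frac{\Gamma_{\mathcal H}(v^{\rm start},x^{\rm start})}{\ell(x)}\,\Gamma_C(x^{\rm in},\xi).$$

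The walks from $x^{\rm in}$ to $w^{\rm out}$ that visit $\xi$ carry only paths that visit $y$. Comparing their total weights by (11),
$$\frac{\Gamma_C(x^{\rm in},\xi)\,\Gamma_C(\xi,w^{\rm out})}{\Gamma_C(\xi,\xi)}\le\frac{G_C(x,y)\,G_C(y,w)}{G_C(y,y)}.$$
Consequently,
$$\frac{\Gamma_{\mathcal H}(\xi,\xi)}{\Gamma_C(\xi,\xi)}\le1+\sum_{x,w,v}G_C(y,w)B(w,v)\,\frac{\Gamma_{\mathcal H}(v^{\rm start},x^{\rm start})}{\ell(x)}\,\frac{G_C(x,y)}{G_C(y,y)}.$$
The right side is the expected number of hops in $C$ that visit $y$, when the first hop starts at $y$ and uses $C$. It is at most $J$ by (10). Induction now gives
$$\Gamma(\xi,\xi)\le J^h=L^{O(h)}. \tag{12}$$

Finally, let $m(A)$ be the number of transitions out of states of $A$. The construction gives
$$\sum_{C\in\mathcal C}m(C)\le\ell\,m(A),\qquad |\mathcal N(A)|\le2\sum_{C\in\mathcal C}|\mathcal N(C)|+O\big((\ell+r)\,m(A)\big).$$
The total size of all the networks is therefore at most $mrL^{O(h+1)}$.

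### 4.3 Expanding the Macro-Edges

We first describe an ideal algorithm with exact weights and exact draws.

Add a sink to $\mathcal N(A_0)$. For each exit from a state $y$, add an edge from $y^{\rm out}$ to the sink with that exit's probability. Draw the total edge counts of $k$ walks from the starting terminal to the sink.

By the equality case of (11), replacing each macro-edge in such a walk by an independent draw from its normalized measure produces a path of the original chain. Since the replacements are independent, only the number of occurrences of each macro-edge type $(A,z,z')$ matters. We pool these numbers over all copies of the type, and process the sets from the root downward.

At a set $A$, a path from $z$ to $z'$ is a sequence of *excursions*. An excursion is a path of at least one step with endpoints in $Z$ and interior in $A'$. Let $F(z,z')$ be the total weight of the excursions from $z$ to $z'$, so that $G_A=(I-F)^{-1}$ on $Z\times Z$. There are two steps.

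*Step 1: from macro-edges to excursions.* This is the elimination of kinetic path sampling, applied to $Z=\{z_1,z_2,\dots\}$. Let $F_j(a,b)$ be the weight of the nonempty $F$-walks from $a$ to $b$ whose interior lies in $\{z_1,\dots,z_j\}$. Then $F_0=F$, $G_A=I+F_{|Z|}$ on $Z\times Z$, and
$$F_j(a,b)=F_{j-1}(a,b)+\frac{F_{j-1}(a,z_j)\,F_{j-1}(z_j,b)}{1-F_{j-1}(z_j,z_j)} .$$
First remove the empty walks by binomial draws. Then, for $j=|Z|,\dots,1$ and each pair $(a,b)$, draw the binomial number of walks whose interior visits $z_j$. Also draw the negative binomial total number of their loops at $z_j$. Add the resulting pieces to the counts at index $j-1$. This produces the number of excursions of each type in $O(|Z|^3)$ operations.

*Step 2: from excursions to edges.* For each pair $(z,z')$, take a copy of $\mathcal H(A)$ with a new source and sink. Join the source to $x^{\rm start}$ with weight $B(z,x)$, join $x^{\rm end}$ to the sink with weight $B(x,z')$, and join the source to the sink with weight $B(z,z')$. By (11), this network represents the excursions from $z$ to $z'$. Draw the total edge counts of the required number of walks. Add the transition-edge counts to the output, and add the macro-edge counts to their pools.

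The macro-edges produced in Step 2 belong to strict descendants of $A$. Each set is therefore processed once, and the output has exactly the required law.

We now account for errors. Let $\tau$ be the total number of macro-edge types and excursion types, so that $\log\tau=O(L)$. Distinct occurrences of one type begin at distinct positions in the $k$ paths. The expected total length of these paths is at most $k\theta$. Hence, except with probability $\delta/8$, no type occurs more than $8k\theta/\delta$ times.

A type of total weight $H$ occurs at most $k\theta H$ times in expectation, since this bounds the expected number of subpaths of that type. Put $\beta=\delta/(8k\theta\tau)$. Except with probability $\delta/8$, no type of weight below $\beta$ occurs.

Using (S), compute non-negative lower approximations of all the matrices $F$ to accuracy $e^{-cL}$, with total failure probability at most $\delta/8$. The elimination formula then gives lower approximations of the macro-edge weights, with error controlled by (4). All other weights are known exactly.

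Take $c$ sufficiently large. For types satisfying the two bounds just obtained, (4) shows that Step 1 has error at most $\delta/(4\tau+4)$ per type. Perform the initial draw and each draw in Step 2 by Lemma 2, with this same error. Its hypotheses follow from (11) and (12). Coupling the actual and ideal algorithms one operation at a time gives total error below $\delta$.

Each set needs at most $r^2$ uses of Lemma 2. By (12) and the size bound, the total work, including preprocessing, is $mD^{O(1)}L^{O(h+1)}$. With our choice of $D$, this is (1).

**Theorem 1** *Consider any finite absorbing chain with $m$ transitions, and suppose that a bound $\theta\ge2$ on the expected path length from every state is known. The total transition counts, including exits, of $k$ independent paths from a given state can be sampled with error $\delta$ in time (1), where $L=3+\log(mk\theta/\delta)$.*

**Remark 1** Pooling is essential. It ensures that the factor $r^2$ is paid once for each set, rather than multiplied across the levels of the tree. Pooling is valid because the endpoints of a macro-edge are actual states, at which the chain regenerates.

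## 5 FIXED HORIZONS, JUMP PROCESSES, AND INFINITE STATE SPACES

Let $X$ be a Markov chain on a countable space $S$. Let $A\ni X_0$ be a finite set with $m<\infty$ outgoing transitions, and put $T=\inf\{i:X_i\notin A\}$. We want the counts up to time $t\wedge T$. The key observation is that Theorem 1 also gives the elapsed time, which is the sum of the counts.

Let $\lambda$ be a large constant multiple of $3+\log(mt/\delta)$, and suppose that $t'$ steps remain. If $t'\le4\lambda$, simulate them directly. Otherwise, mark each transition independently with probability $\lambda/t'$. Treat marked transitions and transitions leaving $A$ as exits.

Theorem 1, with $k=1$ and $\theta=t'/\lambda$, gives the counts of this stage. The exit that was used identifies the new state. If that state is outside $A$, stop. Otherwise, subtract the elapsed time from $t'$ and repeat.

By the strong Markov property, the stages concatenate to a path of $X$. A stage overshoots the horizon with probability at most $e^{-\lambda}$. With probability at least $1/2$, it either leaves $A$ or lasts at least $t'/(2\lambda)$ steps. Hence $O(\lambda\log 2t)$ stages suffice, except with probability $e^{-\lambda}$. We divide an error allowance of $\delta/2$ equally among these stages.

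The same argument applies to a Markov jump process with rate matrix $Q$. Suppose that $q(x)=-Q(x,x)\le q^*$ on $A$, and replace $t$ by $2+q^*t$ in the choice of $\lambda$. End each stage by an independent exponential clock of rate $\alpha=\lambda/t'$.

The embedded absorbing chain moves from $x$ to $y\ne x$ with probability $Q(x,y)/(q(x)+\alpha)$, and its expected length is at most $1+q^*/\alpha$. Given its counts, the total times spent in the states are independent gamma variables. At $x$, the shape is the number of visits and the rate is $q(x)+\alpha$.

The bounds on overshoot and progress are unchanged. Once $q^*t'\le1$, direct simulation finishes the run in $O(\lambda)$ jumps, except with probability $e^{-\lambda}$. We have established our main result.

**Theorem 2** *Let $A$ be a finite set containing the initial state, with $m<\infty$ possible transitions out of its states, and let $T$ be the exit time from $A$.*

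1. *For any Markov chain, the transition counts up to time $t\wedge T$ can be sampled with error $\delta$ in time (1), with $L=3+\log(mt/\delta)$.*
2. *For any Markov jump process with total rates at most $q^*$ on $A$, the transition counts and occupation times up to time $t\wedge T$ can be sampled jointly with error $\delta$ in time (1), with $L=3+\log(m(2+q^*t)/\delta)$.*

*If the state space is finite, taking $A=S$ gives these quantities for the whole run.*

For an infinite state space, the set $A$ need not be fixed in advance. Number the states $1,2,\dots$. Apply Theorem 2 with the smallest set $A_j=\{1,\dots,2^j\}$, $j\ge1$, that contains the current state, allowing error $\delta/(2j^2)$. Repeat whenever the chain leaves the current set. Each $j$ is used at most once, and the costs sum geometrically.

**Corollary 1** *Suppose that $S=\{1,2,\dots\}$ and that each row of $P$ has at most $d$ positive entries, which can be listed in time $O(d)$. There is an algorithm that can be coupled with $X$ so that, with probability at least $1-\delta$, it outputs $N_t$ in time (1), with $m=2d\max_{i\le t}X_i$ and $L=3+\log(mt/\delta)$.*

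For example, consider a positive recurrent nearest-neighbor chain on $\mathbb Z_+^b$, with $b$ fixed, started at $0$. Suppose that $\pi(x_1+\dots+x_b\ge j)\le ce^{-\beta j}$, and number the states in order of their coordinate sums. Since $P^i(0,\cdot)\le\pi/\pi(0)$, the run stays below level
$$M=\big\lceil\beta^{-1}\log\big(ct/(\delta\pi(0))\big)\big\rceil$$
with probability at least $1-\delta$. On that event, its counts cost $M^{b(1+\varepsilon)}$ times a polylogarithmic factor, for any fixed $\varepsilon>0$.

Finally, we return to the setting of COSIMLA. Let $X$ be irreducible and positive recurrent, let $z\in A$ be the regeneration state, and let $\tau(z)$ be the first return time to $z$. Treat transitions into $z$ or out of $A$ as exits, and apply Theorem 1 to $k$ paths from $z$. Continue those paths that left $A$ by ordinary simulation until they reach $z$.

**Corollary 2** *Suppose that $A$ is finite with $m<\infty$ outgoing transitions, and that a bound $\theta\ge2$ on $\max_{x\in A}\mathbb E_x(\tau(z)\wedge T)$ is known. The total transition counts of $k$ regenerative cycles can be sampled with error $\delta$ in time (1), with $L=3+\log(mk\theta/\delta)$, plus the time to simulate the portions of the cycles that follow their first exit from $A$. Those portions have expected total length $k\,\mathbb E_z(\tau(z)-T)^+$.*

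This last quantity is the expected simulation effort of COSIMLA with $k\,\mathbb P_z(T<\tau(z))$ replications. Thus essentially the same resources reproduce the joint distribution of the ordinary regenerative estimators for all rewards at once.

## 6 CONCLUSION

For every finite Markov chain, the transition counts of a run can be sampled to high accuracy at a cost almost linear in the size of the transition matrix and polylogarithmic in the run length. Linear algebra predicts how many random transitions can safely be generated together. A hierarchy of regeneration states removes the repeated returns that would make those predictions unreliable.

The result is a complexity bound in the real-arithmetic model. Its constants are large, and we have neither implemented the algorithm nor analyzed rounding errors. For infinite state spaces, it remains open whether the cost of sampling the counts can be bounded almost linearly in the number of distinct transitions actually used, rather than in the size of a set containing the run.
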